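# Instrumental Variable Regression under Feedback Is Online Learning, with Applications to Linear System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable regression (IVR) estimates a linear relation from features that are correlated with the noise. In time series and system identification the instruments are past observations, so today's noise feeds back into tomorrow's instruments. Online IVR was introduced as a memory-saving substitute for batch IVR, and its analysis excluded this feedback. In this work, we show that under feedback online IVR is statistically optimal. Every bounded online first stage yields a finite-sample confidence region whose size is determined by the learner's cumulative gain. Conversely, from any confidence procedure that is valid under feedback, we extract an online procedure that matches it to first order at high confidence levels, simultaneously on all regular data laws. The noise may be heteroskedastic and serially correlated. The attainable information is therefore the classical efficiency bound minus the regret of online learning. We evaluate it exactly in two models with many weak instruments. In one of them, consistent estimation becomes possible precisely when the strength of the instruments exceeds the regret.

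## Introduction

Instrumental variable regression (IVR) recovers a linear relation between features and a target when the features are correlated with the noise. It relies on instruments, which predict the features but not the noise. In macroeconomics and system identification, the instruments are earlier observations of the same process (Söderström and Stoica 2002; Hefny, Downey, and Gordon 2015). The noise in one round then influences the instruments of later rounds. We call this *feedback*. With many variables, feedback can invalidate batch methods that are reliable on independent data (Mikusheva and Sølvsten 2025).

Venkatraman et al. (2016) reduced IVR to no-regret online learning and proved convergence to the batch solution for i.i.d. data. Later analyses give rates, again with i.i.d. instruments (Della Vecchia and Basu 2023; Chen et al. 2024). The classical efficiency bounds (Hansen 1985; Chamberlain 1987) describe an oracle that knows the best instrument, and they are out of reach when that instrument is too complex to learn. Fitting the instrument on separate or earlier data is known to give valid inference (Angrist and Krueger 1995; Mikusheva 2021). This leaves open how much such methods lose, and whether a method with access to the whole batch could lose less.

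We show that, to first order, it cannot. Specifically, we prove that the reduction from IVR to online learning runs in both directions and preserves the leading constant. This gives an efficiency bound that remains sharp when the first stage cannot be estimated consistently. For $K$ group instruments of total strength $\mu^2\asymp K$ and unit noise, the information is $\mu^2-K\log(1+\mu^2/K)$. In the Gaussian linear model with $T$ rounds and arbitrary feedback, it is $\mu^2-K\log(T/K^2)$, and below that threshold no estimator is consistent. Without feedback, $\mu^2\gg\sqrt K$ is enough (Chao and Swanson 2005).

Our proof starts from a known principle: tests of martingale hypotheses are dominated by betting strategies (Shafer and Vovk 2019; Ramdas et al. 2020; Clerico 2025). Related work builds confidence sets by betting (Waudby-Smith and Ramdas 2024) and links martingale tail bounds to regret (Rakhlin and Sridharan 2017). The principle supplies a different strategy for each hypothesized parameter. Our contribution is to turn these strategies into one bounded instrument sequence, under delayed outcomes and with no first-order loss, and to derive the resulting efficiency bounds.

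## Instrumental Variable Regression under Feedback

Data arrive in steps. Let $\mathcal F_t$ be everything known after step $t$, including all instruments for round $t$, and write $\mathbf E_t=\mathbf E[\,\cdot\mid\mathcal F_t]$. For $1\le t\le T$, the features $x_t\in\mathbb R^d$ and the target $y_t\in\mathbb R$ are known after step $t+k$, where $k\ge1$. The model is

$$\mathbf E_t[e_t(\theta)]=0,\qquad e_t(\theta)=y_t-\theta^\top x_t.\tag{1}$$

We write $e_t$ for the residual at the true $\theta$. It may be correlated with $x_t$, with later instruments, and with residuals fewer than $k$ rounds away.

Each step has finitely many possible outcomes, and none of our constants depend on their number. We assume $|x_t|\le1$, $|\theta|\le1$ and $|y_t|\le B$. We also assume that, whatever came before, step $t+k$ has an outcome with $y_t=B$ and an outcome with $y_t=-B$.

A possibly randomized confidence region $\mathcal C$ is **honest** at level $\alpha$ if $P(\theta\in\mathcal C)\ge1-\alpha$ for every $\theta$ and every law $P$ satisfying (1). It may use the data in any way.

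We compare the sizes of honest regions on well-behaved laws. A sequence $p$ is *adapted* if each $p_t$ is $\mathcal F_t$-measurable. Write $\langle p,q\rangle=\sum_t p_t^\top q_t$ and $\|p\|^2=\langle p,p\rangle$. Fix $c\in(0,1]$. A law satisfying (1) is **regular** if $|\theta|\le1/2$, $|y_t|\le1$ almost surely, and

$$\mathbf E\langle p,e\rangle^2\ge c\,\mathbf E\|p\|^2\quad\text{for every adapted scalar }p.\tag{2}$$

For $k=1$, this says $\mathbf E_te_t^2\ge c$. For general $k$, it is the analogue of a lower bound on the noise spectrum. No stationarity, mixing, or model for the features is assumed.

Throughout, $B\ge4000k^2/c$ is fixed. Coverage is thus required on a range of targets wider, by a constant factor, than the range on which sizes are compared. The strength of the instruments is the *concentration* $\mu^2=\sum_t|\mathbf E_tx_t|^2$.

## Online Instrumental Variable Regression

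A **first stage** is an adapted sequence $h_t\in\mathbb R^d$, that is, the output of an online learner. Algorithm 1 differs from that of Venkatraman et al. in two main ways. The learner commits to $h_t$ before it sees $x_t$, and $h_t$ serves as an instrument instead of replacing $x_t$.

**Algorithm 1** Online IVR

> **Input:** an online learner with outputs bounded by $H$, a radius $\delta$, a level $\alpha$, and a finite set $\mathcal N$ of unit vectors.
> 1. Initialize $X\leftarrow0$ and $Y\leftarrow0$.
> 2. After step $t$, obtain $h_t$ from the learner.
> 3. After step $t+k$, set $X\leftarrow X+h_tx_t^\top$ and $Y\leftarrow Y+h_ty_t$.
> 4. **Return** $\hat\theta=X^{-1}Y$, if it exists, and the region $\mathcal C_h$ defined by (5).

To see what the learner should optimize, suppose for a moment that $d=k=1$ and that $e_t$ is $N(0,\sigma^2)$ given $\mathcal F_t$. Let $G^\circ=\|x\|^2-\|x-h\|^2$ be the squared loss that the learner saves over predicting zero. Then $\hat\theta-\theta=2\langle h,e\rangle/(G^\circ+\|h\|^2)$. The two variables $\exp\{\sigma^{-2}(\pm\delta\langle h,e\rangle-\delta^2\|h\|^2/2)\}$ have mean one. So for $g>0$, Markov's inequality gives

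$$P\big(|\hat\theta-\theta|\ge\delta,\ G^\circ\ge g\big)\le2e^{-g\delta^2/(2\sigma^2)}.\tag{3}$$

The loss saved plays the role of Fisher information.

In the general model, for a scalar sequence $p$ and a unit vector $v$, define

$$V_{\theta'}(p)=\sum_{|s-t|<k}p_sp_t\,e_s(\theta')e_t(\theta'),\qquad G_v(p)=2\langle p,v^\top x\rangle-V(p),\tag{4}$$

where $V=V_\theta$. The **gain** of a first stage is the symmetric matrix $G(h)$ with $v^\top G(h)v=G_v(v^\top h)$.

The largest expected gain for a learner that knows the law is the finite-horizon form of Hansen's (1985) information bound. Any other learner falls short of it by its regret. For example, if $d=k=1$, $\mathbf E_te_t^2=\sigma^2$ and $h=m/\sigma^2$, then

$$\sigma^2\,\mathbf E\,G(h)=\mathbf E\mu^2-\mathbf E\sum_t(m_t-\mathbf E_tx_t)^2 .$$

The last term is the expected squared-loss regret of $m$ against the best predictor of $x$.

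The region $\mathcal C_h$ consists of all $\theta'$ in the unit ball such that, for every $v\in\mathcal N$ and $p=v^\top h$,

$$\delta\langle p,e(\theta')\rangle\le\log\frac{|\mathcal N|}{\alpha}+\frac{\delta^2}{2}V_{\theta'}(p)+240k^2B^3H\delta^3\|p\|^2.\tag{5}$$

These inequalities are quadratic in $\theta'$, and their coefficients are running sums. The data need not be stored.

## Performance Analysis of Online IVR

We first present the lemma that connects the gain to betting. It describes a gambler whose bets are settled $k$ steps after they are placed. Full proofs of all statements are in the appendix.

**Lemma 1.** *Let $|\rho_t|\le1/(8k)$ for $1\le t\le T$, and let $L_t=1+\sum_{s\le t-k}L_s\rho_s$. Then every $L_t$ is positive, and the final wealth $L=L_{T+k}$ satisfies*

$$\Big|\log L-\sum_t\rho_t+\frac12\sum_{|s-t|<k}\rho_s\rho_t\Big|\le30k^2\sum_t|\rho_t|^3.$$

For the rest of this section, put

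$$g=2\log(1/\alpha)/\delta^2 .$$

As $\alpha\to0$, this is the information that a Gaussian estimate needs for a confidence radius of $\delta$.

Fix any $\Lambda\ge1$. If $d=1$, let $\mathcal E$ be the sure event. If $d>1$, let $\mathcal E=\{\mu^2\le\Lambda g\}$. The constants in the next three statements depend only on $d,k,c,B,\Lambda,\eta$, except where indicated. In particular, they do not depend on $T$.

**Theorem 2 (Gain gives precision).** *Fix $\eta\in(0,1)$ and $H$. There are $\mathcal N$ and $\alpha_0,\delta_0>0$, with only $\delta_0$ depending on $H$, such that the following holds for $\alpha\le\alpha_0$, $\delta\le\delta_0$, and every first stage bounded by $H$. The region $\mathcal C_h$ is honest at level $\alpha$. Under every regular law, outside an event of probability $\eta$,*

$$\mathcal E\ \text{ and }\ G(h)\succeq gI\quad\Longrightarrow\quad\mathcal C_h\subseteq\{\theta':|\theta'-\hat\theta|\le(1+\eta)\delta\}.$$

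Our main result is the converse. Because the gain involves the residuals, the learner receives a rough pilot value $\tilde\theta$. Its required accuracy is a constant that does not shrink with $\delta$.

**Theorem 3 (Precision requires gain).** *Fix $\eta\in(0,1)$. There are $H,\zeta,\alpha_0,\delta_0>0$ with the following property. Let $\mathcal C$ be honest at level $\alpha\le\alpha_0$, let $\delta\le\delta_0$, and let $|\tilde\theta|\le1$. Then there is a single first stage $h$, bounded by $H$, such that under every regular law with $|\theta-\tilde\theta|\le\zeta$, outside an event of probability $\eta$,*

$$\mathcal E\ \text{ and }\ \operatorname{diam}\mathcal C\le2\delta\quad\Longrightarrow\quad G(h)\succeq(1-\eta)gI.$$

*Proof sketch.* By linear programming duality, for each $\theta_0$ there is a strategy that bets on $e_t(\theta_0)$ and multiplies its wealth by about $1/\alpha$ when $\mathcal C$ excludes $\theta_0$. Suppose the truth is $\theta_0+\delta v$. Then $e_t(\theta_0)=e_t+\delta v^\top x_t$, and bets on the first term are fair. The profit must therefore come from predicting $v^\top x_t$. Lemma 1 identifies the log wealth with $\delta^2/2$ times a gain.

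We then show that large bets can be removed at almost no cost. Finally, we merge the strategies for all grid points $\theta_0$ and directions $v$ into one first stage. A region of diameter $2\delta$ excludes a point at distance about $\delta$ along every line through $\theta$, so the merged learner gains in every direction. □

Running a fixed grid of pilots in parallel removes the pilot from the statement.

**Corollary 4 (Online IVR matches every honest procedure).** *Fix $\eta\in(0,1)$. There is a constant $M$ such that the following holds for all sufficiently small $\alpha$ and $\delta$. For every region $\mathcal C$ that is honest at level $\alpha$, there is an intersection $\mathcal C'$ of $M$ outputs of Algorithm 1 that is honest at level $\alpha$ and satisfies, under every regular law,*

$$P\big(\mathcal E,\ \operatorname{diam}\mathcal C\le2\delta,\ \operatorname{diam}\mathcal C'>2(1+\eta)\delta\big)\le\eta.$$

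The comparison holds law by law, with one online procedure serving for all laws. It therefore also holds for minimax and Bayesian comparisons. The first stage in Theorem 3 comes from a large linear program, and we do not claim that it is efficiently computable. The theorem's use is that limits on online learning become limits on every honest IVR method.

## Dynamical Systems as Instrumental Variable Models

Consider a system with scalar observations $o_t$. A linear predictive state model asserts that the expected extended future is a linear function of the expected future (Hefny, Downey, and Gordon 2015). Its one nontrivial row is

$$\mathbf E\big[o_{t+d+1}-\theta^\top(o_{t+1},\dots,o_{t+d})\mid o_{1:t}\big]=0.$$

This is (1) with $k=d+1$, after rescaling and after clipping features that lie outside the regular range. Consecutive windows overlap, so an i.i.d. analysis does not cover this application. The results above do.

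Suppose now that the observations are stationary and ergodic on a fixed finite alphabet. Let $p_t=\psi(o_t,o_{t-1},\dots)$, where $\psi$ depends on finitely many observations. By the ergodic theorem, $G_v(p)/T$ has a limit $\bar G_v(\psi)$. The supremum of this limit over $\psi$ is a quadratic form $v^\top\mathcal Iv$, and $\mathcal I$ is Hansen's information matrix. Here the regret is negligible, even though no mixing rate is available.

**Corollary 5.** *For every $\eta>0$ there is $\zeta>0$ such that, for each pilot $\tilde\theta$, one sequence of first stages satisfies $P\big(G(h)\succeq T(\mathcal I-\eta I)\big)\to1$ under every stationary ergodic regular law with $|\theta-\tilde\theta|\le\zeta$.*

## Examples

We evaluate the bound in two models where the regret is of the same order as the concentration. In both, $d=k=1$.

**Many Weak Instruments** The $T=nK$ rounds are assigned in a fixed order to $K$ groups of size $n$. Fix $a>0$ and $\sigma\in(0,1]$, let $c=\sigma^2$, and let the possible targets include $\pm\sigma$. Let $\mathcal P$ be the class of regular laws with $x_t\in\{-1,1\}$, $\mathbf E_te_t^2=\sigma^2$, and $\mathbf E_tx_t=\pi_j$ in group $j$, where $\mu^2=n\sum_j\pi_j^2\ge aK$.

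**Theorem 6.** *Let $n,K\to\infty$, fix $\eta>0$, and put*

$$g^*=\sigma^{-2}K\big(a-\log(1+a)\big).$$

*A first stage based on online ridge regression has $G(h)\ge(1-\eta)g^*$ with probability tending to one, uniformly over $\mathcal P$. For every sequence of first stages, there are laws in $\mathcal P$ with $\theta=0$ under which $G(h)\le(1+\eta)g^*$ with probability tending to one.*

By Theorems 2 and 3, the smallest half-length that an honest interval can guarantee on $\mathcal P$ with high probability is $(1+o(1))\sqrt{2\log(1/\alpha)/g^*}$, as $n,K\to\infty$ and then $\alpha\to0$.

For comparison, with independent rounds and uncorrelated errors, limited information maximum likelihood has information $\sigma^{-2}Ka^2/(1+a)$ (Bekker 1994). This exceeds $g^*$ by a factor strictly between one and two. Intervals of that length therefore cannot be honest at small $\alpha$.

**Instruments That React to the Data** We next leave the bounded setting for the Gaussian linear model

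$$(x_t,y_t)=(1,\theta)\,\pi^\top z_t+\xi_t,$$

where $\xi_t\sim N(0,I_2)$ is independent of $\mathcal F_t$. Here $|\theta|\le1$, $|\pi|\le1$, and $z_t$ is any adapted sequence in the unit ball of $\mathbb R^K$. The noise variance is $\sigma^2=1+\theta^2$. The next lower bound applies to all estimators, including those that know the model and the feedback rule.

**Theorem 7.** *Let $K\to\infty$ and $T/K^2\to\infty$, and put $R=K\log(T/K^2)$. Fix $b,u>0$.*

*(i) If $b>1$, then*

$$\Phi(-u)-o(1)\le\inf_{\hat\theta}\sup_P\,P\Big(\mu^2\ge bR,\ |\hat\theta-\theta|\ge\frac{u\sigma}{\sqrt{bR-R}}\Big)\le2e^{-u^2/2}+o(1),$$

*where $\Phi$ is the standard normal distribution function. The estimate of Algorithm 1 with online ridge regression attains the upper bound.*

*(ii) If $b<1$, there is $\delta>0$ such that $\inf_{\hat\theta}\sup_PP(\mu^2\ge bR,\ |\hat\theta-\theta|\ge\delta)\ge1/4-o(1)$.*

The two bounds in (i) have the same exponent as $u\to\infty$. In (ii), the concentration per instrument tends to infinity, so the instruments would ordinarily be called strong.

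## Conclusion

We have shown that honest IVR under feedback is equivalent to online learning of the instrument, with the regret subtracted from the classical information. The equivalence is sharp for small $\alpha$ and $\delta$, and it concerns one equation with bounded, finite-precision data. For $d>1$ it also requires the concentration to be within a constant factor of the target information. Removing that condition, and finding exact constants at a fixed confidence level, remain open.

## Proofs of Theorems and Lemmas

We write $C$ for constants that depend only on $d,k,c,B,\Lambda$. Constants written $A$ may also depend on $\eta$, on the auxiliary parameters $H,\gamma,\nu,\omega$, and on a failure probability $\epsilon$. Neither kind depends on $T,\alpha,\delta$ or the law.

An event is *likely* if it fails with probability at most a multiple of $\epsilon$, where the multiple depends only on $d$ and $\nu$. We choose $\epsilon$ after the auxiliary parameters, and we choose $\alpha_0,\delta_0$ last.

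Under a regular law, $|e_t(\theta')|\le2$ throughout the unit ball. Hence

$$|V(p)|\le8k\|p\|^2,\qquad|V_{\theta'}(p)-V(p)|\le8k|\theta'-\theta|\,\|p\|^2.\tag{6}$$

We use three further lemmas, which are proved after the theorems.

**Lemma 8 (Concentration).** *Let $p$ be an adapted scalar sequence, $v$ a unit vector, and $\lambda>0$. Under a regular law the following are likely, with $A$ depending only on $k,c,\epsilon$:*

- *(a) $|\langle p,e\rangle|\le\lambda\|p\|^2+A/\lambda$;*
- *(b) $|\langle p,v^\top x\rangle|\le\lambda\|p\|^2+(\mu^2+A)/\lambda$;*
- *(c) $V(p)\ge\frac c2\|p\|^2-A\bar p^{\,2}$, if $|p_t|\le\bar p$ for a constant $\bar p$.*

For $p$ bounded by $H$, parts (b) and (c) with $\lambda=c/8$ show that it is likely that

$$G_v(p)+\tfrac c4\|p\|^2\le C\mu^2+A.\tag{7}$$

**Lemma 9 (Extraction).** *Let $\eta\in(0,1)$ and $\gamma=c\eta/30$. There is $H=H(k,c,\eta)$ such that the following holds for sufficiently small $\alpha,\delta$. For every honest $\mathcal C$ and every $\theta_0$ in the unit ball, there is an adapted scalar $p$, bounded by $H$, with this property. Under any regular law with $\theta=\theta_0+r\delta v$, where $|v|=1$ and $0<r\le1+\gamma$, it is likely that*

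$$\theta_0\notin\mathcal C\quad\Longrightarrow\quad G_v(p)\ge(1-\eta)g+2\gamma\|p\|^2.$$

**Lemma 10 (Aggregation).** *Let $p^1,\dots,p^N$, with $N\ge2$, be adapted scalar sequences bounded by $H$, and let $v_1,\dots,v_N$ be unit vectors. Let $0<\gamma\le c/12$ and $|\tilde\theta|\le1$. If $d>1$, take $\omega\in(0,1]$ and $H'=H/\sqrt\omega$. If $d=1$, take $\omega=0$ and $H'=H$. There is a first stage $h$, bounded by $H'$, such that under any regular law with $|\theta-\tilde\theta|\le\gamma/(24k)$, and for each fixed $j$, it is likely that*

$$v_j^\top G(h)v_j\ge G_{v_j}(p^j)-\gamma\|p^j\|^2-C\omega\mu^2-A\log N.$$

### Proof of Theorem 2

*Honesty.* Fix a law satisfying (1), a vector $v\in\mathcal N$, and $p=v^\top h$. If $\delta\le1/(16kBH)$, Lemma 1 applies to $\rho_t=\delta p_te_t$. Each $L_t$ is $\mathcal F_t$-measurable, so $\mathbf EL=1$. If $\theta$ violates (5), then Lemma 1 gives $L>|\mathcal N|/\alpha$. Markov's inequality and a union bound over $\mathcal N$ prove honesty.

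*Size.* If $d=1$, take $\mathcal N=\{\pm1\}$ and $\nu=0$. Otherwise, take a $\nu$-net of the sphere that contains the coordinate vectors. Suppose that $\mathcal E$ holds and $G(h)\succeq gI$, and work on the likely events of Lemma 8.

For $v\in\mathcal N$, put $p=v^\top h$ and $X_v=v^\top Xv$. For small $\delta$, Lemma 8(c) gives

$$2X_v\ge g+V(p)\ge g/2+\tfrac c2\|p\|^2.\tag{8}$$

If $d>1$, applying (7) to the coordinates of $h$ gives $\|h\|^2\le Cg$. Lemma 8(b) then gives $\|X\|_{\rm op}\le Cg$. So in every dimension, for $v\in\mathcal N$ and any unit $w$ within $\nu$ of $v$,

$$\|h\|^2\le CX_v,\qquad v^\top Xw\ge(1-C\nu)X_v.$$

Choose $\nu$ so that $C\nu\le\eta/4$. In particular, $X$ is invertible. Lemma 8(a) with $\lambda=\delta$ gives

$$|X(\hat\theta-\theta)|=\Big|\sum_th_te_t\Big|\le\delta\|h\|^2+A/\delta\le A\delta X_v$$

for every $v\in\mathcal N$. Therefore $|\hat\theta-\theta|\le A\delta$.

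Now let $\theta'=\hat\theta-rw\in\mathcal C_h$, with $r\ge0$ and $|w|=1$. Take $v\in\mathcal N$ within $\nu$ of $w$. Since $\langle p,e(\theta')\rangle=r\,v^\top Xw$, inequalities (5) and (6) yield

$$\delta r(1-\eta/4)X_v\le\log|\mathcal N|+\tfrac{\delta^2}2\big(g+V(p)\big)+A\delta^2(r+\delta)X_v.$$

Divide by $\delta X_v$ and use (8):

$$r\,(1-\eta/4-A\delta)\le\delta\Big(1+\frac{2\log|\mathcal N|}{\log(1/\alpha)}+A\delta\Big).$$

For small $\alpha$ and $\delta$, this gives $r\le(1+\eta)\delta$. □

### Proof of Theorem 3

Apply Lemma 9 with $\eta/5$ in place of $\eta$. This gives $\gamma$ and a bounded sequence $p^{\theta_0}$ for each $\theta_0$.

Let $0<\nu\le\gamma/2$. Take a symmetric $\nu$-net $\mathcal N$ of the unit sphere and a $(\nu\delta/2)$-net $\Theta$ of the unit ball. Let $h$ be the first stage of Lemma 10 for the pairs $(p^{\theta_0},w)$, with $\theta_0\in\Theta$ and $w\in\mathcal N$. The nets can be chosen so that $\log N\le A\log(1/\delta)$. Set $\zeta=\gamma/(24k)$. The construction does not depend on the law.

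Fix a regular law with $|\theta-\tilde\theta|\le\zeta$. For $w\in\mathcal N$, let $\theta_w\in\Theta$ be nearest to $\theta-(1+\nu)\delta w$. Then $|\theta_w-\theta_{-w}|>2\delta$. Also $\theta=\theta_w+r\delta v$ for some $r\le1+\gamma$ and some unit $v$ with $|v-w|\le\nu$.

Put $p=p^{\theta_w}$. If $d=1$, then $v=w$. If $d>1$, Lemma 8(b) shows that it is likely that

$$|G_v(p)-G_w(p)|\le2\nu\big(\|p\|^2+\mu^2+A\big).$$

By Lemmas 9 and 10, it is likely that, for every $w\in\mathcal N$ with $\theta_w\notin\mathcal C$,

$$w^\top G(h)w\ge(1-\eta/5)g-C(\nu+\omega)\mu^2\,\mathbf 1_{d>1}-A\log(1/\delta).$$

On $\mathcal E$, the right side is at least $(1-\eta/2)g$ once $\nu$ and $\omega$, and then $\delta$, are small enough.

If $\operatorname{diam}\mathcal C\le2\delta$, then $\mathcal C$ excludes $\theta_w$ or $\theta_{-w}$. The quadratic form is the same at $w$ and $-w$, so the lower bound holds on all of $\mathcal N$. This completes the case $d=1$.

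For $d>1$, inequality (7) also gives $w^\top G(h)w\le Cg$ on $\mathcal N$. Hence $\|G(h)\|_{\rm op}\le Cg$, and the smallest eigenvalue of $G(h)$ is at least $(1-\eta/2-C\nu)g$. Choose $C\nu\le\eta/2$. Finally, choose $\epsilon$ so that the total failure probability is at most $\eta$. □

### Proof of Corollary 4

Put $\eta'=\eta/3$. Apply Theorem 3 with $\eta'$ to each of the $M$ pilots in a $\zeta$-net of the unit ball. Run Algorithm 1 with each resulting first stage, at level $\alpha/M$ and with the radius $\delta'$ defined by

$$2\log(M/\alpha)/\delta'^2=(1-\eta')g.$$

The intersection of the $M$ regions is honest at level $\alpha$. For small $\alpha$, we have $\delta'\le(1+\eta')\delta$. Apply Theorem 2, with $\eta'$ and $2\Lambda$, to the run whose pilot is nearest to $\theta$. The result follows because $(1+\eta')^2\le1+\eta$. □

### Proof of Corollary 5

Enumerate the rational-valued functions $\psi$, and pair each with every vector in a fixed $\nu$-net. Apply Lemma 10 to the first $N$ pairs. Let $N$ and $1/\epsilon$ tend to infinity so slowly that $A\log N=o(T)$. This choice does not depend on the law, because $A$ does not.

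By (2), $\bar G_v(\psi)\le2(\mathbf E\psi^2)^{1/2}-c\,\mathbf E\psi^2$. Hence $\|\mathcal I\|_{\rm op}\le1/c$, and $\mathbf E\psi^2\le4/c^2$ whenever $\bar G_v(\psi)\ge0$. Also $\mu^2\le T$.

For each net vector $v$, apply the ergodic theorem to a fixed $\psi$ with $\bar G_v(\psi)\ge\max\{0,v^\top\mathcal Iv-\gamma\}$. With probability tending to one,

$$v^\top G(h)v\ge T\big(v^\top\mathcal Iv-C(\gamma+\omega)\big).$$

Together with (7), this gives $\|G(h)\|_{\rm op}\le CT$. The bound therefore extends to all directions at a cost of $C\nu T$. Take $\gamma,\omega,\nu$ small. □

### Proof of Theorem 6

*Attainment.* If the current group has $i$ earlier features with sum $S$, predict $m_t=S/(i+n/a)$. Set $h=m/\sigma^2$. The features are independent, because they are binary and have deterministic conditional means. The expected contribution of group $j$ to $2\langle m,x\rangle-\|m\|^2$ is at least

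$$\pi_j^2\sum_{i<n}\Big(1-\frac{(n/a)^2}{(i+n/a)^2}\Big)-\sum_{i<n}\frac{i}{(i+n/a)^2}=\Big(\frac a{1+a}+o(1)\Big)(n\pi_j^2+1)-\log(1+a).$$

Summing over groups gives

$$\sigma^2\,\mathbf EG(h)\ge\sigma^2g^*+\frac a{1+a}(\mu^2-aK)-o(\mu^2).$$

Each group's contribution is a quadratic form in its features with coefficients $O(1/n)$, so its variance is $O(1+n\pi_j^2)$. The remaining part of the gain is $-\sigma^{-4}\sum_tm_t^2(e_t^2-\sigma^2)$. This is a martingale sum with variance $O(\mathbf E\|m\|^2)=O(\mu^2)$. Thus $G(h)$ has variance $O(\mu^2)$, and Chebyshev's inequality proves the first claim.

*Optimality.* Fix $\gamma\in(0,1)$. Choose a smooth, compactly supported density with second moment in $(a,a+\gamma)$ and Fisher information at most $1/a$. A wide smooth truncation of $N(0,a+\gamma/2)$ will do. Draw the values $\sqrt n\,\pi_j$ independently from it. Set $\theta=0$, and let the $y_t$ be independent fair signs times $\sigma$. The resulting law belongs to $\mathcal P$ with probability tending to one.

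Let $f_t$ be the conditional mean of $x_t$ under the mixture, which is the posterior mean of the current $\pi_j$. The van Trees inequality (Gill and Levit 1995) bounds a Bayes squared error below by the reciprocal of the prior information plus the expected sample information. After $i$ observations from the group, it gives

$$\mathbf E(\pi_j-f_t)^2\ge\frac1{n/a+i(1+o(1))}.$$

Since $\mathbf Ef_t^2=\mathbf E\pi_j^2-\mathbf E(\pi_j-f_t)^2$,

$$\mathbf E\|f\|^2\le K\big(a+\gamma-\log(1+a)+o(1)\big).$$

The groups contribute independent, uniformly bounded terms, so $\|f\|^2=\mathbf E\|f\|^2+o_P(K)$.

For any first stage, $V(h)=\sigma^2\|h\|^2$. The proof of Lemma 8(a), applied to $x-f$, gives

$$G(h)\le2\langle h,f\rangle-(1-\gamma)\sigma^2\|h\|^2+O_P(1)\le\frac{\|f\|^2}{(1-\gamma)\sigma^2}+O_P(1).$$

For small $\gamma$, this is at most $(1+\eta)g^*$ with mixture probability tending to one. The same must then hold under some laws in $\mathcal P$. □

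### Proof of Theorem 7

For adapted $p$ and fresh standard normal variables $\xi'_t$, the exponential martingale gives, for every fixed $\gamma>0$,

$$|\langle p,\xi'\rangle|\le\gamma\|p\|^2+O_P(1).\tag{9}$$

*Upper bound.* Let $h_t$ be the ridge prediction of $x_t$ from the earlier rounds, with penalty $K$. Put

$$\ell_t=z_t^\top\Big(KI+\sum_{s<t}z_sz_s^\top\Big)^{-1}z_t\le\frac1K,\qquad\Delta_t=\pi^\top z_t-h_t,\qquad\xi'_t=x_t-\pi^\top z_t.$$

The ridge identity (Zhdanov and Kalnishkan 2013) states that

$$\sum_t\frac{(x_t-h_t)^2}{1+\ell_t}=\min_q\Big\{\sum_t(x_t-q^\top z_t)^2+K|q|^2\Big\}.$$

Taking $q=\pi$ gives

$$\sum_t\frac{\Delta_t^2+2\Delta_t\xi'_t}{1+\ell_t}\le K+\sum_t\frac{\ell_t}{1+\ell_t}\,\xi_t'^2.$$

The determinant formula gives

$$\sum_t\frac{\ell_t}{1+\ell_t}\le\sum_t\log(1+\ell_t)\le K\log(1+T/K^2).$$

Replacing $\xi_t'^2$ by $1$ changes the right side of the previous inequality by a martingale sum of variance $O(R/K)$. With (9), we obtain $\|\Delta\|^2\le(1+o_P(1))R$. Using (9) again,

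$$G^\circ=\mu^2-\|\Delta\|^2+2\langle\pi^\top z-\Delta,\xi'\rangle\ge\mu^2-R-o_P(\mu^2+R).$$

All of these estimates are uniform over the model. Inequality (3) proves the upper bound.

*Lower bound.* We steer the design using the current estimate, an idea found in other forms in Lai and Wei (1982) and Lattimore (2023).

Compare $\theta=\delta$ with $\theta=-\delta$, so that $\sigma^2=1+\delta^2$ in both cases. Set $\pi=(1/2,q)$, with $q\sim N(0,I_{K-1}/(2K))$. Then $|\pi|\le1$ with probability tending to one.

During the first $\lfloor T/2\rfloor$ rounds, use only the last $K-1$ coordinates of $z_t$. Under both hypotheses, the posterior of $q$ is Gaussian with covariance

$$\Sigma_t=\Big(2KI+\sigma^2\sum_{s<t}z_sz_s^\top\Big)^{-1}.$$

Since $\operatorname{tr}\Sigma_t^{-1}\le2K^2+\sigma^2t$, the third largest eigenvalue of $\Sigma_t$ is at least

$$s_t=\frac{K-3}{2K^2+\sigma^2t}.$$

We can therefore choose $z_t$ orthogonal to both posterior means, with $|z_t|\le1$ and $z_t^\top\Sigma_tz_t=s_t$. This feedback rule is the same under both hypotheses.

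The predictive laws of $(x_t,y_t)$ are $N(0,I+s_tw_\pm w_\pm^\top)$, where $w_\pm=(1,\pm\delta)$. Their Kullback–Leibler divergence is $2\delta^2s_t^2/(1+\sigma^2s_t)$. Because $\sum_ts_t^2\le1/2$, the total divergence over these rounds is at most $\delta^2$.

These rounds nevertheless contribute a large concentration $\mu_1^2$. Fix either hypothesis. Let $P_q$ be the law of these rounds given $q$, and let $\bar P$ be the mixture. Bayes' formula gives

$$\log\frac{dP_q}{dP_0}=\log\frac{d\bar P}{dP_0}+\log\frac{\text{posterior}(q)}{\text{prior}(q)}.$$

By (9), the left side is at most $(\sigma^2/2+\gamma)\mu_1^2+O_P(1)$. By Markov's inequality, the first term on the right is at least $-O_P(1)$. The second term is

$$\tfrac12\sum_t\log(1+\sigma^2s_t)+O_P(K)=\tfrac12R+o_P(R).$$

Hence $\mu_1^2\ge(1-o_P(1))R/\sigma^2$.

For (ii), fix $\delta\le1/2$ with $b<1/\sigma^2$, and set $z_t=0$ in the remaining rounds. Then $\mu^2\ge bR$ with probability tending to one. By Pinsker's inequality, every estimator errs by at least $\delta$ with average probability at least $(1-\delta)/2\ge1/4$.

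For (i), let $\delta$ solve $\delta=u\sigma/\sqrt{(b-1)R}$, so that $\delta\to0$. In the remaining rounds, use a constant multiple of the first coordinate vector to add concentration $(b-1+\gamma)R$. This is possible because $R=o(T)$. Again $\mu^2\ge bR$ with probability tending to one.

These last rounds form a Gaussian shift experiment whose means are $2\delta\sqrt{(b-1+\gamma)R}$ apart. The average error probability is therefore at least $\Phi\big(-\delta\sqrt{(b-1+\gamma)R}\big)-\delta$. Take limits, and then let $\gamma\to0$. □

### Proof of Lemma 1

Put $\tau_t=L_{t+k}/L_{t+k-1}-1$, and set $\rho_t=\tau_t=0$ for $t\le0$. Then

$$\tau_t=\rho_t\prod_{t-k<s<t}(1+\tau_s)^{-1}.$$

By induction, $|\tau_t|\le\frac43|\rho_t|$, so the wealth stays positive.

Let $m_t=\sum_{t-2k<s\le t}|\rho_s|$ and $S=\sum_{t-k<s<t}|\tau_s|$. Then $S\le\min\{1/6,\,4m_t/3\}$. The product above differs from $1$ by at most $1.2S$, and from $1-\sum_{t-k<s<t}\tau_s$ by at most $1.2S^2$.

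It follows that $|\tau_s-\rho_s|\le1.6|\rho_s|m_t$ for $t-k<s\le t$. Hence

$$\Big|\tau_t-\rho_t+\rho_t\sum_{t-k<s<t}\rho_s\Big|\le4|\rho_t|m_t^2,\qquad\tfrac12|\tau_t^2-\rho_t^2|\le2|\rho_t|m_t^2.$$

Also $|\log(1+\tau_t)-\tau_t+\tau_t^2/2|\le|\rho_t|^3$. Since $\log L=\sum_t\log(1+\tau_t)$, the total error is at most $7\sum_t|\rho_t|m_t^2$. By Hölder's inequality, this is at most $28k^2\sum_t|\rho_t|^3$. □

### Proof of Lemma 8

Along each residue class modulo $k$, the terms $p_te_t$ are martingale differences, with $|e_t|\le2$. Hoeffding's lemma within each class, followed by convexity across classes, gives

$$\mathbf E\exp\Big\{\frac\lambda{2k}\big(\pm\langle p,e\rangle-\lambda\|p\|^2\big)\Big\}\le1.$$

This proves (a). For (b), apply the same argument to $v^\top(x_t-\mathbf E_tx_t)$ with $\lambda/2$. The remaining term is at most $\|p\|\mu\le\lambda\|p\|^2/2+\mu^2/(2\lambda)$.

For (c), let $\ell=\lceil32k^2/c\rceil$. Consider the $\ell$ shifted partitions of time into blocks of length $\ell$. For a block $J$ starting at time $a$, put

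$$N_J=\|p\mathbf 1_J\|^2\le\ell\bar p^{\,2},\qquad Z_J=\tfrac{3c}4N_J-V(p\mathbf 1_J).$$

By (1), $\mathbf E_aV(p\mathbf 1_J)=\mathbf E_a\langle p\mathbf 1_J,e\rangle^2$. Applying (2) to $p\mathbf 1_J\mathbf 1_F$ for each $F\in\mathcal F_a$ gives $\mathbf E_aZ_J\le-\frac c4\mathbf E_aN_J$. By (6), $|Z_J|\le9kN_J$.

Since $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $\mathbf E_ae^{\kappa Z_J}\le1$ for $\kappa=c/(324k^2\ell\bar p^{\,2})$.

Each $Z_J$ is known before the next block of the same parity begins. Apply Markov's inequality to each shift and each parity. With probability at least $1-\epsilon$, every partition satisfies

$$\sum_JV(p\mathbf 1_J)\ge\tfrac{3c}4\|p\|^2-2\kappa^{-1}\log(2\ell/\epsilon).$$

A pair with $|s-t|<k$ is separated by fewer than $k$ of the partitions. So the average of the left side over the partitions differs from $V(p)$ by at most $(8k^2/\ell)\|p\|^2\le\frac c4\|p\|^2$. This proves (c). □

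### Proof of Lemma 9

*Step 1: a betting strategy.* For each complete data path, let $\phi$ be the probability that $\mathcal C$ excludes $\theta_0$. Maximizing $\mathbf E_Q\phi$ over the laws $Q$ that satisfy (1) at $\theta_0$ is a finite linear program. It is feasible, because each step $t+k$ can randomize between outcomes with $y_t=B$ and $y_t=-B$. By honesty, its value is at most $\alpha$.

Duality gives an adapted $a'$ such that $\alpha+\langle a',e(\theta_0)\rangle\ge\phi$ on every path. Put

$$a=\frac{a'}{2\alpha},\qquad L_t=1+\sum_{s\le t-k}a_se_s(\theta_0).$$

The final wealth satisfies $L\ge\frac12+\phi/(2\alpha)$.

Any history of length $t$ can be continued so that each unsettled bet $a_s$ loses at least $(B-1)|a_s|$. Therefore $L_t\ge\frac12+(B-1)|a_t|$. The adapted sequence $f_t=a_t/(\delta L_t)$ thus satisfies $\delta|f_t|\le1/(B-1)$.

*Step 2: from wealth to gain.* Fix a regular law as in the statement. The event $\{\theta_0\notin\mathcal C,\ \phi<\epsilon\}$ has probability at most $\epsilon$. Outside it, excluding $\theta_0$ implies $\log L\ge\log(1/\alpha)-A$.

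Apply Lemma 1 to $\rho_t=\delta f_te_t(\theta_0)$, where $e_t(\theta_0)=e_t+r\delta v^\top x_t$. By Lemma 8(a), it is likely that $\langle\delta f,e\rangle\le\frac\gamma2\delta^2\|f\|^2+A$. For small $\delta$, (6) gives $|V_{\theta_0}(f)-V(f)|\le\gamma\|f\|^2$. Multiplying by $2/\delta^2$, we find that exclusion implies

$$g-A/\delta^2\le2r\langle f,v^\top x\rangle-V(f)+2\gamma\|f\|^2+480k^2\delta\sum_t|f_t|^3.\tag{10}$$

*Step 3: removing large bets.* We use a quadratic partition of unity, as in the IMS localization formula (Cycon et al. 1987). Let $H_0=32/c$ and $H>H_0$. Let $\varphi_t$ be the number

$$\frac\pi2\cdot\frac{\log(|f_t|/H_0)}{\log(H/H_0)},$$

clipped to $[0,\pi/2]$. Put $f'_t=f_t\cos\varphi_t$ and $f''_t=f_t\sin\varphi_t$. Both sequences are adapted, $|f'_t|\le H$, and $\|f\|^2=\|f'\|^2+\|f''\|^2$. Moreover,

$$V(f)-V(f')-V(f'')=\sum_{|s-t|<k}f_sf_te_se_t\big(1-\cos(\varphi_s-\varphi_t)\big).$$

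We have $|f_sf_t|\log^2|f_s/f_t|\le f_s^2+f_t^2$. So this difference is at most $2\pi^2k\|f\|^2/\log^2(H/H_0)$ in absolute value. Choose $H$ to make it at most $\gamma\|f\|^2$.

Next, $|f_t-f'_t|\le f_t''^2/H_0$, so

$$2r|\langle f-f',v^\top x\rangle|\le\tfrac c8\|f''\|^2.$$

Also $\delta|f_t|^3\le\delta Hf_t'^2+f_t''^2/(B-1)$. By the choice of $B$, the cubic term in (10) is at most $\gamma\|f'\|^2+\frac c8\|f''\|^2$ for small $\delta$.

After these substitutions, the terms of (10) involving $f''$ total at most $(3\gamma+c/4)\|f''\|^2-V(f'')$. By Lemma 8(c) with $\bar p=1/\delta$, this is likely to be at most $A/\delta^2$. Hence

$$g-A/\delta^2\le2r\langle f',v^\top x\rangle-V(f')+4\gamma\|f'\|^2.$$

*Step 4: rescaling.* Put $\beta=1-12\gamma/c$. Applying Lemma 8(c) to $f'$ gives

$$g-A/\delta^2\le2r\langle f',v^\top x\rangle-\beta V(f')-2\gamma\|f'\|^2.$$

It also gives $V(f')\ge-A$. For small $\alpha$, this forces $\langle f',v^\top x\rangle>0$, so we may replace $r$ by $1+\gamma$.

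Set $p=\beta f'/(1+\gamma)$, which does not depend on the law. Then

$$G_v(p)-2\gamma\|p\|^2\ge\frac\beta{(1+\gamma)^2}\big(g-A/\delta^2\big).$$

The factor in front is at least $1-\eta/2$. For small $\alpha$, we have $A/\delta^2\le\eta g/2$, and the lemma follows. □

### Proof of Lemma 10

We extend multiplicative weights with excess losses (Gaillard, Stoltz, and van Erven 2014) to delays and to several directions. Clip the $y_t$ to $[-1,1]$, which has no effect under a regular law. Write $\tilde e,\tilde V,\tilde G$ for the quantities computed at $\tilde\theta$. Put $D=1+8kH'$ and $\kappa=c/(160kD^2)$.

Each sequence $p^j$ has a wealth $L^j_t$ and a weight $w^j_t=L^j_t/\sum_iL^i_t$. Define

$$h_t=\arg\min_z\Big\{\sum_jw^j_t\,(p^j_t-v_j^\top z)^2+\omega|z|^2\Big\},\qquad\Delta^j_t=p^j_t-v_j^\top h_t,$$

$$r_t=x_t-\tilde e_t\sum_{s:|s-t|<k}\tilde e_sh_s,\qquad L^j_t=1+\kappa\sum_{s\le t-2k}L^j_s\,\Delta^j_s\,v_j^\top r_s.$$

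These definitions are causal, because $r_s$ is known by step $s+2k$ and involves $h$ only up to time $s+k-1$.

If $d>1$, comparison with $z=0$ shows that $|h_t|\le H'$. If $d=1$, the same bound holds because $h_t$ is a weighted average of the numbers $v_jp^j_t$. Thus $|r_t|\le D$ and $|\Delta_t^j|\le D$. By induction, Lemma 1 applies with delay $2k$, and all wealths are positive. With this delay, Lemma 1 implies

$$\Big|\log L-\sum_t\rho_t\Big|\le10k\sum_t\rho_t^2.$$

The optimality condition for $h_t$ is $\sum_jw^j_t\Delta^j_tv_j=\omega h_t$. So the average wealth $\bar L_t=N^{-1}\sum_jL^j_t$ follows the same recursion, with $\rho_t=\kappa\omega h_t^\top r_t$.

Fix $j$, and drop it from the notation for $p$, $v$ and $\Delta$. Since the final wealths satisfy $L^j\le N\bar L$,

$$\langle\Delta,v^\top r\rangle\le\kappa^{-1}\log N+\tfrac c{16}\|\Delta\|^2+\omega\Big(\langle h,r\rangle+\tfrac c{16}\|h\|^2\Big).\tag{11}$$

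By (6) and Lemma 8(c), it is likely that $\tilde V(q)\ge\frac c4\|q\|^2-A$ for $q=\Delta$ and for each coordinate $q=h^i$. We also have

$$\langle h,r\rangle=\sum_{i=1}^d\big(\langle h^i,x^i\rangle-\tilde V(h^i)\big).$$

Lemma 8(b) with $\lambda=c/8$ therefore bounds the last bracket in (11) by $C\mu^2+A$. Expanding the quadratic $\tilde G_v$ around $v^\top h$ gives

$$\tilde G_v(p)-\tilde G_v(v^\top h)=2\langle\Delta,v^\top r\rangle-\tilde V(\Delta)\le A\log N+C\omega\mu^2-\tfrac c8\|\Delta\|^2.$$

Finally, by (6), replacing $\tilde G$ with $G$ changes the left side by at most

$$\tfrac\gamma3\big(\|p\|^2+\|v^\top h\|^2\big)\le\gamma\|p\|^2+\tfrac c8\|\Delta\|^2.$$

This proves the lemma. □
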